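# Optimal Training of Deep Linear Graph Neural Networks via Node Subsampling in Alternate Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear graph convolutional network with $L$ rounds of message passing predicts $A^LXw$, where $A\in\mathbb R^{n\times n}$ is the weighted adjacency matrix and $X\in\mathbb R^{n\times d}$ holds the features. We determine how many entries of $A$ must be observed to train it to accuracy $\varepsilon$. For fixed depth and bounded condition number, the worst-case answer is
$$\tilde\Theta\Big(n^2\big(d/(\varepsilon^2n)\big)^{1/L}\Big).$$
The cost is therefore about $n$ for one round, $n^{3/2}$ for two and $n^{5/3}$ for three. The upper bound comes from gradient descent with an unbiased estimator that subsamples nodes in every second layer. It needs no sparsity, incoherence or sign condition, and it is quasi-linear at every fixed depth when $A$ has bounded stable rank. The lower bound holds for all adaptive algorithms, even on similarity matrices of condition number $3$. The same arguments show that estimating $u^\top A^pv$ takes $\tilde\Theta(n^{2-1/\lceil p/2\rceil})$ entries. They also show that a coordinate of the solution of any well-conditioned dense linear system can be estimated in time polynomially smaller than the size of the matrix.

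## 1 Introduction

A graph convolutional network (GCN) [2] alternates multiplication by the adjacency matrix with a learned map. When the activation is linear, the weight matrices collapse into one [3], and training under the squared loss becomes
$$\min_{w\in\mathbb R^d}\ \|y-A^LXw\|^2.\tag{1}$$
On a dense graph, one forward pass touches $n^2$ entries. This is especially costly when each edge weight has to be measured or requested.

Shin, Shomorony and Zhao [1] asked how many entries are needed. For $L=1$, which they call a two-layer network, they gave a node subsampling scheme that observes $O(nd\varepsilon^{-2}\log n)$ entries under density assumptions. They suggested that deeper networks could be treated in the same way, with the approximation factor growing to $(1+\varepsilon)^L$.

We determine how the cost depends on depth. The learner knows $X$ and $y$ and observes entries of $A$ adaptively. It must return $\hat w$ with
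$$\|A^LX(\hat w-w^*)\|\le\varepsilon\|y\|,\tag{2}$$
where $w^*$ minimizes (1). Equivalently, its loss on the full graph exceeds the optimum by at most $\varepsilon^2\|y\|^2$. We prove three things.

- **Upper bound (Theorem 2).** For bounded depth and condition number, observing a fraction $\tilde O((d/(\varepsilon^2n))^{1/L})$ of the entries suffices. If the stable rank is also bounded, $\tilde O(nd/\varepsilon^2)$ entries suffice.
- **Lower bound (Theorem 3).** That fraction is optimal in $n$, $d$ and $\varepsilon$ simultaneously. In particular, quasi-linear training is impossible in general once $L\ge2$.
- **Consequences (Section 5).** We obtain the exact exponent for bilinear forms of matrix powers, and upper and lower bounds for dense linear systems.

The algorithm rests on the fact that the column and the row of a sampled node serve two consecutive multiplications. To exploit this, we sample nodes according to a vector that we cannot afford to compute. The lower bound alternates dense orthogonal layers, which force the learner to collect many signs, with hidden matchings, which make each sign cost about $n$ observations.

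**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. The all-ones vector and matrix are $\mathbf 1$ and $J$. The letters $c,C$ denote positive absolute constants that may change between uses. Tildes hide powers of $\log(n/\varepsilon)$. Time is counted in arithmetic operations. We assume that $X$ has full column rank and that $0<\varepsilon<1$.

**Related Work:** Appendix A compares our results with earlier ones and credits the techniques we use.

## 2 Motivation: Node Subsampling in Repeated Products

A product $Bg$ is a combination of the columns of $B$. The standard estimator [4] keeps node $j$ with probability $\min\{1,sg_j^2/\|g\|^2\}$ and rescales it, so that about $s$ columns are observed. If $\|B\|\le1$, the variance in any one direction is at most $\|g\|^2/s$. However, the total squared error can be as large as $(n/s)\|g\|^2$, and the next sampling step must treat this error as signal.

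After $k$ sampling steps, the variance per direction is about $n^{k-1}/s^k$. Hence $s\approx n^{1-1/k}$ nodes suffice. This calculation underlies the classical simulation of quantum queries in [5]. The gradient of (1) contains $2L$ factors, so sampling before every factor costs $n^{2-1/(2L)}$ entries. We will halve the number of sampling steps.

**Assumption 1.** For known $\kappa\ge1$ and $R\in[1,n]$,
$$\|A\|\le1,\qquad\|A\|_F^2\le R,\qquad\|A^LXw\|\ge\kappa^{-1}\|Xw\|\quad\text{for all }w.$$

The first condition fixes the scale, and the second then always holds with $R=n$. If the singular values of $A$ lie in $[1/\kappa_0,1]$, the third holds for every $X$ with $\kappa=\kappa_0^L$. An example is the residual layer $(I+\alpha W)/(1+\alpha)$ with $\|W\|\le1$ and $0<\alpha<1$. The matrix $X$ itself may be arbitrarily ill-conditioned.

The next proposition, proved in Appendix B, explains why we assume conditioning and why we measure error as in (2).

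**Proposition 1.** Each of the following tasks requires $\Omega(n^2)$ observations.

(a) Achieving (2) for $L=1$, $d=2$, $\varepsilon=1/10$, given that $A$ and $X$ have entries in $[0,2]$ and every entry of $AX$ is at least $n$.

(b) Achieving any multiplicative approximation of the optimal loss for fixed $L\ge2$ and $d=1$, under Assumption 1 with $\kappa=2$.

Theorem 2 of [1] bounds the loss on the subsampled rows. Part (a) shows that its density assumption alone cannot control the loss on the full graph.

## 3 Efficient Training of a Deep Linear GCN

### 3.1 First Stage: Subsampling $Bg$ without Computing It

Algorithm 1 screens each node with increasingly accurate estimates of its incoming message. A node whose message looks small is likely to be dropped before the expensive rounds. The survival probabilities are recorded, so the output is unbiased even when an estimate is wrong.

> **Algorithm 1** SUBSAMPLE$(B,g,s)$
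>
> If $g=0$, return $0$. Otherwise put $\bar g=g/\|g\|$ and $T=\lceil\log_2(n/s)\rceil$. Independently for each node $i$, set $\pi=1$ and do the following.
>
> 1. For $t=0,\dots,T$:
>    - Form three independent averages, each of $2^ts$ independent copies of $B_{ij}/\bar g_j$, where $j$ is drawn with probability $\bar g_j^2$. Let $a_t$ be their median.
>    - Put $\pi'=\min\{\pi,\ sa_t^2+2^{-t}\}$. With probability $1-\pi'/\pi$, set $h_i=0$ and drop node $i$. Otherwise set $\pi\leftarrow\pi'$.
> 2. If $i$ survives, observe row $i$ of $B$ and set $h_i=(Bg)_i/\pi$.
>
> Return $h$.

**Lemma 1.** Let $\|B\|\le1$ and let $s\in[1,n]$ be an integer. The coordinates of $h$ are independent, and
$$\mathbb E h=Bg,\qquad\operatorname{Var}(h_i)\le28\|g\|^2/s,\qquad\mathbb E|\operatorname{supp}h|\le7s.$$
The expected number of observations and the expected time are $O(ns\log n)$.

The proof is in Appendix C. Because $h$ is sparse, the next multiplication can be done exactly.

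> **Algorithm 2** PROPAGATE$(B_1,\dots,B_p;\,v,\nu)$
>
> 1. Put $k=\lceil p/2\rceil$ and $s=\lceil56k\max\{\nu^{-1},R^{1-1/k}\nu^{-1/k}\}\rceil$. If $s\ge n$, return $B_p\cdots B_1v$ exactly.
> 2. If $p$ is odd, put $B_{p+1}=I$. Set $g_0=v$.
> 3. For $j=1,\dots,k$, compute $h_j=$ SUBSAMPLE$(B_{2j-1},g_{j-1},s)$. Observe the columns of $B_{2j}$ indexed by $\operatorname{supp}h_j$ and set $g_j=B_{2j}h_j$.
> 4. Return $g_k$.

**Theorem 1.** Suppose that $\|B_t\|\le1$ and $\|B_t\|_F^2\le R$ for $t\le p$, and let $0<\nu\le1$. The output $\hat g$ of Algorithm 2 satisfies
$$\mathbb E\hat g=B_p\cdots B_1v,\qquad\operatorname{Cov}(\hat g)\preceq\nu\|v\|^2I.$$
The expected number of observations and the expected time are $O(kn\min\{s,n\}\log n)$. For $R=n$, this is $O(k^2n^2(\nu n)^{-1/k}\log n)$.

### 3.2 Second Stage: Gradient Descent with Fresh Samples

We run gradient descent in an orthonormal basis of the feature space. The current iterate determines which entries are observed at each step.

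> **Algorithm 3** TRAIN$(A,X,y,\varepsilon)$
>
> 1. Compute an orthonormal basis $U$ of the range of $X$. Put $\nu=\varepsilon^2/(120\kappa^4d)$ and $z=0$.
> 2. Repeat $\lceil2\kappa^2\log(20\kappa^2/\varepsilon^2)\rceil$ times:
>    - Use independent calls to Algorithm 2 to obtain estimates $\hat g$ of $(A^\top)^LA^LUz$ and $\hat b$ of $(A^\top)^Ly$.
>    - Set $z\leftarrow z-U^\top(\hat g-\hat b)$.
> 3. Return the $\hat w$ with $X\hat w=Uz$.

**Theorem 2.** Under Assumption 1, Algorithm 3 achieves (2) with probability at least $9/10$. With $D=\kappa^4d/\varepsilon^2$, its expected number of observations is
$$O\Big(L^2\kappa^2\log\tfrac{2\kappa}{\varepsilon}\cdot n\log n\cdot\max\{D,\ R^{1-1/L}D^{1/L}\}\Big).$$
Its expected time is the same quantity plus $O(nd^2)$.

Theorems 1 and 2 are proved in Appendix D.

**Sample complexity and run-time:** Fix $L$ and $\kappa$, and let $d\le\varepsilon^2n$. Taking $R=n$ gives $\tilde O(n^2(d/(\varepsilon^2n))^{1/L})$ observations.

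In the dense regime of [1], the unnormalized matrix has bounded entries and norm $\Omega(n)$, so $R=O(1)$ after scaling. The bound is then $\tilde O(nd/\varepsilon^2)$. Thus the extension suggested in [1] is attainable in that regime, in the sense of (2), provided that $\kappa$ is bounded.

## 4 Optimality of Node Subsampling

Our lower bounds concern the worst-case number of observations of an adaptive randomized algorithm that succeeds with probability $2/3$ on every input. By Markov's inequality, they also bound the expected cost at success probability $9/10$.

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds for all $L\ge1$, $\varepsilon\le c^L$ and $2\le d\le\varepsilon^2n$. Achieving (2) requires at least
$$\frac{c^L}{\log^2n}\cdot n^2\Big(\frac{d}{\varepsilon^2n}\Big)^{1/L}$$
observations. This holds even when $X$ and $y$ are fixed and $A$ is symmetric with constant diagonal and spectrum in $[1/3,1]$.

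These matrices satisfy Assumption 1 with $\kappa=3^L$, so Theorems 2 and 3 match. Theorem 3 follows from a statement about products of orthogonal matrices.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Let $r$ divide $m$, let $\varepsilon\le c^L$, and suppose that $r\le\varepsilon^2m$. Put $v=\mathbf 1/\sqrt m$. Let the columns of $Y\in\mathbb R^{m\times r}$ be the normalized indicators of a partition of $[m]$ into $r$ equal blocks. Estimating
$$F=Y^\top M_{2L-1}\cdots M_1v$$
to Euclidean error $\varepsilon$, for orthogonal $m\times m$ matrices $M_t$, requires at least $c^Lm^2(r/(\varepsilon^2m))^{1/L}/\log^2m$ observations.

The proofs are in Appendices E and F.

**Extension to nonnegative graphs:** The matrices in Theorem 3 have entries of both signs, but the signs can be removed. Put
$$\hat A=\frac12\begin{pmatrix}J+A&J-A\\J-A&J+A\end{pmatrix},\qquad\hat X=\begin{pmatrix}X\\-X\end{pmatrix},\qquad\hat y=\begin{pmatrix}y\\-y\end{pmatrix}.$$
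This graph is regular and has weights in $[0,1]$. Since $\hat A$ maps $(x,-x)$ to $(Ax,-Ax)$, the regression problem is unchanged.

The matching upper bound also applies here. On a regular graph with centered features, subtracting the mean entry from the adjacency matrix does not change the predictions. Assumption 1 is therefore needed only for the centered matrix.

Finally, replace $\hat X$ by $X'=[\mathbf 1\mid\hat X+\mathbf 1\mathbf 1^\top]$. The columns of $X$ in our construction are unit vectors, so every entry of $\hat AX'$ is at least $n-1$. The vector $\mathbf 1$ is an eigenvector orthogonal to $\hat y$ and to the range of $\hat A^L\hat X$. Hence the last $d$ weights of a solution solve the original problem, and the lower bound persists under the density assumption of [1].

## 5 Consequences for Matrix Computations

Both corollaries are proved in Appendix F.

**Corollary 1.** Fix $p\ge1$ and let $n^{-1/2}\le\varepsilon\le c^p$. For $\|A\|\le1$ and known unit vectors $u,v$, the number of entries needed to estimate $u^\top A^pv$ within $\varepsilon$ is
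$$\tilde\Theta\big(n^2(\varepsilon^2n)^{-1/\lceil p/2\rceil}\big).$$

The powers therefore come in pairs. At constant accuracy, $A$ and $A^2$ cost about $n$ entries, $A^3$ and $A^4$ cost about $n^{3/2}$, and so on.

**Corollary 2.** Let the singular values of $A$ lie in $[1/\kappa,1]$, let $u,b$ be unit vectors, and put $k=\lceil\kappa^2\log(2\kappa/\varepsilon)\rceil$. With probability $3/4$, one can estimate $u^\top A^{-1}b$ within $\varepsilon$ in expected time $O(k^3n^2(\varepsilon^2n)^{-1/k}\log n)$.

For $\kappa=3$, small fixed $\varepsilon$ and large $n$, the optimal number of observations is $n^{2-\Theta(1/\log(1/\varepsilon))}$.

## 6 Concluding Remarks

With one round of message passing, a fraction $d/(\varepsilon^2n)$ of the entries suffices for training. With $L$ rounds, the worst-case fraction is the $L$th root of that number. Node subsampling in alternate layers attains this rate, and no adaptive choice of entries improves on it beyond logarithmic and depth-dependent factors.

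## 7 Discussion and Future Work

The bounds match for fixed $L$, fixed $\kappa\ge3^L$ and $R=n$. We do not know the optimal dependence on $\kappa$ or on intermediate values of $R$.

The hard instances rely on cancellation, either through signed weights or through features orthogonal to the top eigenvector. Nonnegative matrices that satisfy Assumption 1 without centering may be easier. Nonlinear activations and an experimental evaluation are also outside the scope of this paper.

## A Related Work

**Sampling for GCNs:** The closest work is [1], which analyzes one round of message passing. Layer-wise samplers [13, 14] subsample in every layer and control the variance of a layer. Sato et al. [15] approximate node embeddings under bounded features and averaging-type aggregation. These works do not give matching bounds for training at depth $L\ge2$.

**Sublinear linear algebra:** Local solvers use diagonal dominance [16]. Path-sampling methods have cost exponential in the degree, with a base determined by sparsity or absolute row sums [18]. Quantum-inspired algorithms [19] assume sampling access to the matrix and target low stable rank. Positive semidefiniteness permits sublinear low-rank approximation [20] and length-squared sampling [21]. We use only entry access and norm bounds. To our knowledge, the exponent in Corollary 1 was not known. The best earlier upper bound we know is $n^{2-1/p}$, obtained by applying the argument of [5] to whole columns.

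**Origins of the techniques:** Repeated unbiased sparsification appears in [5, 17]. The inner-product estimator in Algorithm 1 is the one used in [11], and spending accuracy only on promising coordinates is related to precision sampling [12].

The signs in our lower bound follow Tal's distribution [7] for a variant of Forrelation [6], and Step 4 of Appendix E adapts his moment bound. Near-optimal lower bounds for these sign problems were proved in [8, 9]. Lemma 2 is a form of the Fourier growth bound of [8], for which we give a short martingale proof in the spirit of [10].

Our additions are the sampling of an uncomputed product in alternate layers, the hidden matchings, and the information bound that gives the dependence on $d$ and $\varepsilon$.

## B Proof of Proposition 1

In both parts, a correct output reveals a bit $\tau\in\{0,1\}$ that affects one entry among $\Omega(n^2)$ possible positions. Finding such a bit requires $\Omega(n^2)$ observations.

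(a) Take $n$ large and even. Let $x\in\{\pm1\}^n$ be balanced with $x_1=1$. Put $X=[\mathbf 1\mid\mathbf 1+x]$, $y=e_1$ and $A=J+e_1e_1^\top+\tau e_ie_j^\top$ with $i\ne1$. Write $X\hat w=\alpha x+\beta\mathbf 1$.

If $\tau=0$, the optimal loss is zero, and (2) forces $|\beta|n\sqrt{n-1}\le0.1$ and $\alpha\ge0.9-o(1)$. If $\tau=1$, such an output has loss at least $0.8$ in row $i$ alone, whereas $Xw=x/2$ has total loss $1/2$. No output is valid in both cases.

(b) Take two layers of $m=\Theta(n)$ nodes, followed by a directed path of $L-1$ nodes. Let $A$ map the first layer to the second by $M=J/(2m)+\tau e_ie_j^\top/2$. Let it map the second layer to the start of the path by $v^\top$, where $v=\mathbf 1/\sqrt m$, and move along the path with unit weights.

Take $X=v$ on the first layer, and let $y$ indicate the last node. Then $\|A\|\le1$ and $A^LX=(\frac12+\frac{\tau}{2m})y$. The optimal loss is zero, so a multiplicative guarantee determines $\tau$. ∎

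## C Proof of Lemma 1

By scaling, assume $\|g\|=1$. Fix $i$ and put $\mu=(Bg)_i$ and $N_t=2^ts$. One copy of $B_{ij}/g_j$ has mean $\mu$ and second moment at most $\sum_jB_{ij}^2\le1$. Each average in round $t$ therefore has variance at most $1/N_t$.

Imagine that all medians $a_0,\dots,a_T$ are drawn in advance. Given them, node $i$ survives round $t$ with probability
$$\pi_t=\min\Big\{1,\ \min_{u\le t}(sa_u^2+2^{-u})\Big\}.$$
Hence $\mathbb Eh_i=\mu$ and
$$\operatorname{Var}(h_i)=\mu^2\,\mathbb E[\pi_T^{-1}-1]\le\mathbb E\max_t\frac{\mu^2}{sa_t^2+2^{-t}}.$$

The $t$th ratio is always at most $N_t\mu^2/s$. It is at most $4/s$ if $N_t\mu^2\le4$ or $|a_t|\ge|\mu|/2$. If $|a_t|<|\mu|/2$, two of the three averages deviate from $\mu$ by more than $|\mu|/2$. By Chebyshev's inequality, this has probability at most $3(4/(N_t\mu^2))^2$. Summing a geometric series gives
$$\operatorname{Var}(h_i)\le\frac4s+\sum_{t:\,N_t\mu^2>4}\frac{48}{sN_t\mu^2}\le\frac{28}s.$$

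For the cost, $\mathbb Ea_t^2\le3(\mu^2+1/N_t)$, so $\mathbb E\pi_t\le3s\mu^2+4\cdot2^{-t}$. Since $\|Bg\|\le1$, the expected number of nodes that survive round $t$ is at most $3s+4n2^{-t}$. For $t=T$ this is at most $7s$.

Round $0$ uses $3ns$ observations. For $t<T$ we have $2^ts<n$, so round $t+1$ uses at most
$$3\cdot2^{t+1}s\,(3s+4n2^{-t})\le42ns$$
observations in expectation. The surviving rows cost at most $7ns$ more. An alias table, built in time $O(n)$, supplies each index $j$ in constant time. ∎

## D Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Assume $s<n$. Unbiasedness and the cost $O(kns\log n)$ follow from Lemma 1.

The coordinates of $h_j$ are independent given $g_{j-1}$. For $j<k$, this gives
$$\mathbb E[\|g_j\|^2\mid g_{j-1}]\le\|g_{j-1}\|^2+\frac{28\|g_{j-1}\|^2}{s}\|B_{2j}\|_F^2\le\Big(1+\frac{28R}s\Big)\|g_{j-1}\|^2.$$
The error is a sum of martingale differences:
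$$g_k-\mathbb Eg_k=\sum_{j=1}^kB_{2k}\cdots B_{2j}\,(h_j-B_{2j-1}g_{j-1}).$$
All the matrices are contractions, so
$$\operatorname{Cov}(g_k)\preceq\frac{28}s\sum_{j=1}^k\mathbb E\|g_{j-1}\|^2\,I\preceq\frac{(1+28R/s)^k-1}{R}\,\|v\|^2I.$$

It remains to check that $28R/s\le(1+x)^{1/k}-1$ for $x=\nu R$. If $x\le1$, the right side is at least $\log(1+x)/k\ge x/(2k)$. If $x\ge1$, it is at least $x^{1/k}(1-2^{-1/k})\ge x^{1/k}/(2k)$. Our choice of $s$ covers both cases.

When $R=n$, we have $\min\{s,n\}=O(kn(\nu n)^{-1/k})$, whether or not $\nu n\ge1$. This gives the last claim. ∎

**Proof of Theorem 2.** Put $G=U^\top(A^\top)^LA^LU$, so that $\kappa^{-2}I\preceq G\preceq I$. Define $z^*$ by $Uz^*=Xw^*$. Then $Gz^*=U^\top(A^\top)^Ly$. Also $\|z^*\|\le\kappa\|A^LUz^*\|\le\kappa\|y\|$, because $A^LUz^*$ is a projection of $y$.

One step maps $z-z^*$ to $(I-G)(z-z^*)$ plus noise of conditional mean zero. By Theorem 1, the conditional second moment of the noise is at most
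$$d\nu(\|z\|^2+\|y\|^2)\le d\nu\,(2\|z-z^*\|^2+3\kappa^2\|y\|^2).$$
Let $E_t$ be $\mathbb E\|z-z^*\|^2$ after $t$ steps. Then
$$E_{t+1}\le\Big(1-\frac1{2\kappa^2}\Big)E_t+3\kappa^2d\nu\|y\|^2,$$
and hence
$$E_t\le\big(\kappa^2e^{-t/(2\kappa^2)}+6\kappa^4d\nu\big)\|y\|^2.$$
At the final step, this is at most $\varepsilon^2\|y\|^2/10$. Markov's inequality and $\|A^LU\|\le1$ give (2).

Both calls to Algorithm 2 have $k\le L$, and their budget $s$ is nondecreasing in $k$. Multiplying the cost in Theorem 1 by the number of steps gives the stated bound. Products with $U$ cost $O(nd)$ per step, which is within that bound. Computing $U$ and $\hat w$ costs $O(nd^2)$. ∎

## E Proof of Theorem 4

For a sign vector $z$, write $z_S=\prod_{i\in S}z_i$.

**Lemma 2.** Let a deterministic decision tree query at most $s$ distinct coordinates of a uniform $z\in\{\pm1\}^N$, and let $\Gamma$ be the queried set. Suppose that $q=\log N\ge2$. For any coefficients $|\alpha_S|\le1$,
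$$\Big\|\sum_{S\subseteq\Gamma,\ |S|=\ell}\alpha_Sz_S\Big\|_{L_q}^2\le(e^2q)^\ell\binom s\ell.$$

*Proof.* Let $Z_t$ be the sum restricted to the first $t$ queries. Let $b_\ell(t)$ be the supremum of $\|Z_t\|_{L_q}$ over all admissible coefficients.

If the $t$th query is $i_t$, then $Z_t-Z_{t-1}=z_{i_t}Z^{(i_t)}_{t-1}$. Here $Z^{(i)}$ is the sum of order $\ell-1$ with coefficient $\alpha_{S\cup\{i\}}$ for $S\not\ni i$ and $0$ otherwise. The sign $z_{i_t}$ is uniform given the past. Moreover,
$$\|Z^{(i_t)}_{t-1}\|_{L_q}\le\Big(\sum_i\|Z^{(i)}_{t-1}\|_{L_q}^q\Big)^{1/q}\le e\,b_{\ell-1}(t-1).$$
If the tree has stopped, the increment is zero.

The two-point hypercontractive inequality [22] states that $\mathbb E|x+\sigma y|^q\le(x^2+(q-1)y^2)^{q/2}$ for a uniform sign $\sigma$ and $q\ge2$. Apply it conditionally and then use the triangle inequality in $L_{q/2}$:
$$b_\ell(t)^2\le b_\ell(t-1)^2+e^2q\,b_{\ell-1}(t-1)^2.$$
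Since $b_0(t)=1$ and $b_\ell(0)=0$ for $\ell\ge1$, Pascal's rule finishes the proof. ∎

Now suppose that an algorithm solves the problem with $Q$ observations. Put
$$a=(2/\pi)^{L-1},\qquad\beta=12\varepsilon/a,\qquad\delta=a^2/16,$$
where $\pi$ now denotes the usual constant. For small $c$, the hypotheses give $\beta\le1$, $\beta^2m\ge r$ and $m\ge c^{-2L}$.

**Step 1: the distribution.** Draw the following independently:

- Haar orthogonal matrices $V_1,\dots,V_{L-1}$;
- uniform permutation matrices $P_1,\dots,P_L$;
- standard Gaussian vectors $x_1,\dots,x_{L-1}\in\mathbb R^m$;
- a uniform vector $\theta\in\{\pm1\}^r$.

For $j<L$, put $U_j=V_jP_j$, $\xi_j=\operatorname{sign}(x_j)$ and $\eta_j=\operatorname{sign}(U_jx_j)$. Put $\eta_0=\mathbf 1$.

Let $\gamma(i)\in[r]$ be the block to which $P_L$ sends coordinate $i$. Given everything above, draw $\xi_L\in\{\pm1\}^m$ with independent coordinates of means $\beta\theta_{\gamma(i)}$. The instance is
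$$z_j=\eta_{j-1}\odot\xi_j,\qquad M_{2j-1}=P_j\operatorname{diag}(z_j),\qquad M_{2j}=V_j.$$

**Step 2: the answer is correlated with $\theta$.** Define the unit vector
$$f=U_{L-1}\operatorname{diag}(z_{L-1})\cdots U_1\operatorname{diag}(z_1)v.$$
The $b$th coordinate of $F$ is
$$F_b=\sqrt{r/m}\sum_{i:\,\gamma(i)=b}\xi_L(i)\,\eta_{L-1}(i)\,f(i).$$
Average over $\xi_L$ alone. By Cauchy–Schwarz, the mean of $F$ has norm at most $\beta$, and its total variance is at most $r/m$. The mean of $\langle\theta,F\rangle$ is $\beta\sqrt{r/m}\,\langle\eta_{L-1},f\rangle$. Expanding the product gives
$$\langle\eta_{L-1},f\rangle=\frac1{\sqrt m}\sum_{i_1,\dots,i_L}\ \prod_{j=1}^{L-1}U_j(i_{j+1},i_j)\,\eta_j(i_{j+1})\,\xi_j(i_j).$$
Given the matrices $U_j$, the factors are independent. A factor with matrix entry $u$ has mean $\frac2\pi u\arcsin u\ge\frac2\pi u^2$. By orthogonality, the products of squared entries sum to $m$. Therefore
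$$\mathbb E\langle\theta,F\rangle\ge a\beta\sqrt r,\qquad\mathbb E\|F\|^2\le2\beta^2.\tag{3}$$

**Step 3: each sign is expensive.** Repeat the algorithm $O(L)$ times and select an estimate that is within $2\varepsilon$ of more than half of the estimates. This uses $Q'=O(LQ)$ observations and has error at most $3\varepsilon$ with probability at least $1-\delta/3$. Assume that no entry is observed twice.

Call an observation a *hit* if it finds a nonzero entry of an odd-numbered matrix. Condition on the algorithm's coins and on the matrices $V_j$. The permutations remain independent and uniform.

The times of the first $s+1$ hits and the signs of the first $s$ hits determine the positions of all $s+1$ hits. This is because every other answer up to that time is either zero or an entry of some $V_j$. In a uniform permutation matrix, $t\le m$ prescribed entries are all nonzero with probability at most $(m-t)!/m!\le(e/m)^t$. A union bound gives
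$$\Pr[\text{more than }s\text{ hits}]\le\binom{Q'}{s+1}2^s\Big(\frac em\Big)^{s+1}\le\Big(\frac{2e^2Q'}{m(s+1)}\Big)^{s+1}.$$
This is at most $\delta/3$ for
$$s=\lfloor6e^2Q'/(\delta m)\rfloor.\tag{4}$$

**Step 4: moments of the signs.** Put $\rho_\ell=\sqrt{48\ell\log m/m}$. Call an orthogonal matrix *spread* if, for every $\ell$, each submatrix with at most $\ell$ rows and at most $\ell$ columns has norm at most $\rho_\ell$.

For Haar $U$ and fixed unit vectors $x,y$, we have $\Pr[|x^\top Uy|>t]\le2e^{-mt^2/2}$. Take $1/4$-nets on all supports of size $\ell$ and put $t=\rho_\ell/2$. The failure probability at size $\ell$ is at most $2(9m)^{2\ell}m^{-6\ell}\le2m^{-2\ell}$. Hence all $U_j$ are spread except with probability $3L/m^2\le\delta/3$.

Fix $\theta$ and matrices $V,P$ for which all $U_j$ are spread. Regard $z=(z_1,\dots,z_L)$ as a vector of $Lm$ signs. Let $S=(S_1,\dots,S_L)$ have sizes $\ell_j$ and total size $\ell\ge1$. By independence,
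$$\mathbb Ez_S=\mathbb E[(\xi_L)_{S_L}]\prod_{j=1}^{L-1}\mathbb E[(\xi_j)_{S_j}(\eta_j)_{S_{j+1}}].$$
The first factor has absolute value $\beta^{\ell_L}$.

In the $j$th remaining factor, the restrictions of $x_j$ to $S_j$ and of $U_jx_j$ to $S_{j+1}$ are standard Gaussian vectors. Their cross-covariance has norm at most $\rho=\min\{1,\rho_\ell\}$. Rotate both vectors to singular-vector coordinates, which preserves Hermite degree. Hermite components of different degrees are then uncorrelated, and components of degree $t$ have correlation at most $\rho^t$ in absolute value.

A product of the signs of $t$ coordinates has $L_2$ norm one. It is odd in each of those coordinates, so it has no component of degree below $t$. By Cauchy–Schwarz, the $j$th factor has absolute value at most $\rho^{\max\{\ell_j,\ell_{j+1}\}}$.

Let $\ell_{j_0}$ be the smallest of the sizes. Bound the maximum below by $\ell_j$ when $j<j_0$, and by $\ell_{j+1}$ otherwise. The exponents then sum to at least $\ell-\ell_{j_0}$. Since $\ell_{j_0}\le\ell/L$,
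$$|\mathbb Ez_S|\le\rho_\ell^{\,\ell-\ell_{j_0}}\beta^{\ell_{j_0}}\le\rho_\ell^{\,\ell}\max\{1,\beta/\rho_\ell\}^{\ell/L}.\tag{5}$$

**Step 5: few signs carry little information.** Stop the algorithm at once if some $U_j$ is not spread. Otherwise stop it at hit number $s+1$, before revealing that sign. A stopped run outputs $0$.

Let $\mathcal T$ consist of the coins, the matrices $V,P$, and the revealed signs. The coins and these matrices are independent of $\theta$. Given them, the stopped algorithm is a decision tree of depth at most $s$ in $z$.

For fixed $\theta$, the likelihood ratio of its leaf, relative to uniform signs, is
$$\Lambda_\theta=\sum_{S\subseteq\Gamma}(\mathbb E_\theta z_S)\,z_S.$$
Put
$$q=\log(Lm),\qquad\lambda=\frac{48e^3qs\log m}{m},\qquad\zeta=\lambda\Big(\frac{\beta^2m}r\Big)^{1/L}.$$
Apply Lemma 2 with (5), using $\binom s\ell\le(es/\ell)^\ell$. Under uniform signs, the terms of order $\ell$ have $L_2$ norm at most
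$$\Big(\lambda\max\{1,\beta^2m/\ell\}^{1/L}\Big)^{\ell/2}\le\zeta^{\ell/2}\max\{1,r/\ell\}^\ell\le\zeta^{\ell/2}\binom{r+\ell-1}{\ell}.$$
If $\zeta\le1/4$, summing over $\ell$ gives $\|\Lambda_\theta\|_{L_2}\le(1-\sqrt\zeta)^{-r}$.

Mutual information is at most the average relative entropy to any fixed law. By Jensen's inequality, the relative entropy here is at most $\log\|\Lambda_\theta\|_{L_2}^2$. Hence
$$I(\theta;\mathcal T)\le4r\sqrt\zeta\qquad\text{whenever }\zeta\le1/4.\tag{6}$$

**Step 6: a correct answer requires information.** Project the output onto the ball of radius $2\beta/a$ and call the result $\hat F$. Except with probability $\delta$, it lies within $3\varepsilon$ of the projection of $F$. The distance from $F$ to the ball is at most $a\|F\|^2/(8\beta)$. By (3),
$$\mathbb E\|\hat F-F\|\le3\varepsilon+\delta\,\frac{4\beta}a+\frac{a\beta}4=\frac{3a\beta}4.$$
Therefore $\mathbb E\langle\theta,\hat F\rangle\ge a\beta\sqrt r/4$. Since $\hat F$ is a function of $\mathcal T$ with norm at most $2\beta/a$, we get $\mathbb E\|\mathbb E[\theta\mid\mathcal T]\|\ge a^2\sqrt r/8$. Independence of the coordinates of $\theta$ and Pinsker's inequality now give
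$$I(\theta;\mathcal T)\ge\sum_bI(\theta_b;\mathcal T)\ge\tfrac12\,\mathbb E\|\mathbb E[\theta\mid\mathcal T]\|^2\ge\frac{a^4r}{128}.$$
Together with (6), this forces $\zeta\ge(a^4/512)^2$. Because $q\le2\log m$,
$$s\ge\frac{c^Lm}{\log^2m}\Big(\frac r{\varepsilon^2m}\Big)^{1/L}.$$
Finally, (4) gives $Q\ge c^Lms$. ∎

## F Proofs of Theorem 3 and the Corollaries

**Proof of Theorem 3.** Put $r=d-1$ and $m=r\lfloor n/((2L+1)r)\rfloor$. The hypotheses give $m\ge n/(4L+2)$.

Given an instance of Theorem 4, put $M_{2L}=I$ and form layers $0,\dots,2L$ of $m$ nodes each. Let $A$ be symmetric with diagonal $2/3$, with block $M_t/6$ in position $(t,t-1)$, and with no other edges. Any remaining nodes are isolated. Each observation of $A$ costs at most one observation of some $M_t$.

Let $H$ be the tridiagonal matrix of order $2L+1$ with diagonal $2/3$ and off-diagonal $1/6$. Put $O_t=M_t\cdots M_1$, $O_0=I$ and $O=\operatorname{diag}(O_0,\dots,O_{2L})$. On the layers, $A=O(H\otimes I)O^\top$. Thus the spectrum of $A$ lies in $[1/3,1]$, and for every integer $p$,
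$$(A^p)_{t,t'}=(H^p)_{t,t'}\,O_tO_{t'}^\top.\tag{7}$$

Let the first column of $X$ be $v$, placed on layer $0$. Let the other columns be $Y$, placed on layer $2L$. Let $y$ equal the first column. We have
$$(H^{2L})_{2L,0}=36^{-L},\qquad(H^L)_{2L,0}=0,\qquad(H^L)_{0,0}\ge3^{-L}.$$
Put $h=(H^{2L})_{2L,2L}\le1$, which is a known number.

Write $w^*=(w_1,w_2)\in\mathbb R\times\mathbb R^r$ and $G=X^\top A^{2L}X$. By (7), the normal equations read $Gw^*=(H^L)_{0,0}\,e_1$. Since $G\preceq I$, we get $w_1\ge3^{-L}$. Their last $r$ rows say that
$$36^{-L}w_1F+hw_2=0.$$

If $\hat w$ satisfies (2), then $\|\hat w-w^*\|\le3^L\varepsilon$, and so $\hat w_1\ge3^{-L}/2$. The estimate $\hat F=-36^Lh\hat w_2/\hat w_1$ satisfies
$$\hat w_1(\hat F-F)=-36^Lh(\hat w_2-w_2)-(\hat w_1-w_1)F.$$
As $\|F\|\le1$, its error is at most $\varepsilon'=4\cdot324^L\varepsilon$. We also have $r\le\varepsilon^2n\le\varepsilon'^2m$. Theorem 4 with accuracy $\varepsilon'$ proves the claim, after decreasing $c$. ∎

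**Proof of Corollary 1.** For the upper bound, apply Theorem 1 with $R=n$ and $\nu=\varepsilon^2/10$, followed by Chebyshev's inequality.

For the lower bound, use the matrix above with $L=\lceil p/2\rceil$ and $r=1$. Place $v$ on layer $0$ and $u=Y$ on layer $p$. By (7), $u^\top A^pv=6^{-p}F$, so Theorem 4 applies with accuracy $6^p\varepsilon$. ∎

**Proof of Corollary 2.** The matrix $\sum_{j<k}(I-A^\top A)^jA^\top$ is within $\kappa e^{-k/\kappa^2}\le\varepsilon/2$ of $A^{-1}$. It is a combination of the $k$ products $(A^\top A)^iA^\top$ with $i<k$, and the absolute values of the coefficients sum to less than $2^k$.

Each product has at most $2k-1$ factors. Estimate its action on $b$ by Theorem 1 with $R=n$ and $\nu=\varepsilon^24^{-k}/16$. The resulting estimate of the truncated bilinear form has root mean square error at most $\varepsilon/4$. Chebyshev's inequality gives the accuracy claim. The time bound follows because $(16\cdot4^k)^{1/k}\le64$.

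For the lower bound, use the same hard matrix with $r=1$, with $b=v$ on layer $0$ and $u=Y$ on layer $2L$. By (7) and the cofactor formula,
$$u^\top A^{-1}b=\frac{36^{-L}}{\det H}\,F,\qquad0<\det H\le1.$$
An estimate within $\varepsilon$ therefore determines $F$ within $36^L\varepsilon$. Choose the largest $L$ with $36^L\varepsilon\le c^L$, so that $L=\Theta(\log(1/\varepsilon))$. For large $n$, Theorem 4 requires at least $n^{2-2/L}$ observations. ∎
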